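# Best Possible Convergence Orders of Barrier Methods for Gradient Constrained Poisson Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the cost can converge along the central path of a barrier method for pointwise gradient constraints. We consider distributed control of the Poisson equation on a smooth bounded domain in $\mathbb R^d$, $d\ge2$, with $L^2$ tracking, an $L^p$ control cost ($p>d$), no control constraints, and a smooth positive gradient bound. For every problem with a binding bound, the barrier of order $r\ge1$ with parameter $\mu$ has cost error at least $c\mu^{\min\{2r,\,r/(r-1)\}}$. This order is attained for all $d$ and $p$, up to a logarithmic factor if $r=3/2$. For a constant bound on a convex planar domain the exponent drops to $2r/(2r-1)$, which is attained if $r>3/2$. The proof rests on a volume estimate for the almost active set of an arbitrary feasible, almost optimal state.

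**Key words.** interior point method, gradient constraints, central path, lower error bounds, saturation

**AMS subject classifications.** 90C51, 49M05, 49K20

## 1. Introduction

Bounds on thermal or mechanical stresses lead to optimal control problems with pointwise constraints on the gradient of the state. Their Lagrange multipliers are measures [5], and they are usually solved by following a path of regularized problems. For Moreau–Yosida regularization we refer to [11], and to [12] for the influence of the active set on its speed in the case of state bounds. Barrier methods were analyzed in [14] for state bounds and by Schiela and Wollner [15] for gradient bounds. A recent extension to nonsmooth objectives is [3].

For a barrier of any order $r\ge1$, Schiela and Wollner prove that the cost error $E(\mu)$ is $O(\mu)$. In a planar experiment with $r=6$ they observe the order $\mu^{3/2}$, and they ask whether this is exceptional or whether their theory can be refined.

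Here we determine the limit of any such refinement for their model problem, distributed control of the Poisson equation [15, Example 2.1]. We assume a smooth domain and a smooth bound which is binding. The following lower bounds then hold for *every* desired state, so no further hypothesis on it can lead to a higher order.

| Setting | Lower bound for $E(\mu)$ | Attained |
|---|---|---|
| $d\ge2$, $1\le r\le 3/2$ | $c\mu^{2r}$ | on an annulus (up to a logarithmic factor if $r=3/2$) |
| $d\ge2$, $r>3/2$ | $c\mu^{r/(r-1)}$ | on an annulus |
| $d=2$, convex domain, constant bound, $r\ge 1$ | $c\mu^{2r/(2r-1)}$ | on each such domain, if $r>3/2$ |

In particular, no barrier order gives better than cubic convergence. For $r=6$ the best order is $6/5$ in general and $12/11$ in the last setting. The bound $c\mu^{6/5}$ also holds for the experiment of [15], so the order observed there cannot be asymptotic (Remark 4.2).

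We know of no earlier lower bound of this kind. The closest tool is the distance estimate of [14, Lemma 7.1] and [15, Theorem 4.2], which uses Hölder continuity of the gradient with exponent $\beta=1-d/p$. By that argument, a feasible state with cost error $\varepsilon$ is within $C\varepsilon$ of the bound on a set of volume $c\varepsilon^{d/\beta}$. This leads to the exponent $r/(r-d/\beta)$, and only if $r>d/\beta$. Our main step replaces $\varepsilon^{d/\beta}$ by $\varepsilon$ in all dimensions.

To do so we limit the concentration of the multiplier. Regularity of dual variables has been studied in [6] for state bounds, in [13] for gradient bounds, and in [4] for derivative bounds in one dimension. We combine three classical ideas: difference quotients for fourth order variational inequalities [10], renormalization of transport equations [9], and the monotonicity formula for varifolds [1].

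Section 2 fixes the setting. In section 3 we study the multiplier, and in section 4 we derive the lower bounds. Section 5 contains the examples that attain them.

## 2. The optimal control problem

**Assumption 1.** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary, $d<p<\infty$, $u_d\in L^2(\Omega)$, and $\psi\in C^\infty(\overline\Omega)$ is positive on $\overline\Omega$.

We denote by $\nu$ the outer normal and by $H$ the sum of the principal curvatures of $\partial\Omega$, positive for a ball. Further, $p'=p/(p-1)$, and $\|\cdot\|_p$ is the $L^p$ norm.

The Laplacian maps $W=W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega)\subset C^1(\overline\Omega)$ isomorphically onto $L^p(\Omega)$. After eliminating the control $q=-\Delta u$, the problem is

$$\min_{u\in W}\ J(u)=\tfrac12\|u-u_d\|_2^2+\tfrac1p\|\Delta u\|_p^p\quad\text{s.t.}\quad s(u):=\psi-|\nabla u|^2\ge0\ \text{ on }\overline\Omega. \tag{2.1}$$

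Let $\bar u$ be its solution. We call $u$ *$\varepsilon$-optimal* if it is feasible and $J(u)\le J(\bar u)+\varepsilon$. For $\varepsilon\le1$ these states are uniformly bounded in $W$.

With $Z(a)=|a|^{p-2}a$ and $V(a)=|a|^{(p-2)/2}a$ we set

$$w=\Delta\bar u,\qquad z=Z(w),\qquad v=V(w),\qquad f=\bar u-u_d,\qquad \bar s=s(\bar u).$$

Since $0$ is a Slater point, the multiplier rule of convex optimization applies (cf. [5]). A feasible $\bar u$ is optimal if and only if there is a finite measure $m\ge0$ on $\overline\Omega$, supported in $\{\bar s=0\}$, with

$$\int_\Omega (z\Delta\varphi+f\varphi)\,dx+2\int_{\overline\Omega}\nabla\bar u\cdot\nabla\varphi\,dm=0\qquad\forall\varphi\in W. \tag{2.2}$$

**Assumption 2.** The bound is binding, that is, $\bar u$ does not minimize $J$ on all of $W$.

Taking $\varphi=\bar u$ shows that this is equivalent to $m\ne0$. Assumptions 1 and 2 hold throughout sections 3 and 4. The next one is used only where stated.

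**Assumption 3.** $d=2$, $\Omega$ is convex, and $\psi$ is constant.

As in [15], let $l(t)=-\mu\ln t$ if $r=1$ and $l(t)=\mu^rt^{1-r}/(r-1)$ if $r>1$, with $l(t)=\infty$ for $t\le0$. By [15, Theorems 4.1 and 5.1, Corollary 5.2], the functional $J(u)+\int_\Omega l(s(u))\,dx$ has a unique minimizer $u_\mu$. Its slack $s_\mu=s(u_\mu)$ is positive almost everywhere, $u_\mu\to\bar u$ in $W$, and

$$0\le E(\mu):=J(u_\mu)-J(\bar u)\le C\mu .$$

Constants $c,C>0$ may depend on the data and on $r$, but not on $\mu$, $\varepsilon$, or the state under consideration. We write $\asymp$ for two-sided estimates.

For real $a,b$ and $N=|a|+|b|$ we have the standard relations

$$|Z(a)-Z(b)|\asymp N^{p-2}|a-b|,\qquad |V(a)-V(b)|^2\asymp N^{p-2}|a-b|^2\asymp \tfrac{|b|^p-|a|^p}p-Z(a)(b-a). \tag{2.3}$$

By Hölder's inequality, functions $a,b$ from a bounded subset of $L^p$ satisfy

$$\|Z(a)-Z(b)\|_{p'}\le C\|V(a)-V(b)\|_2\le C\|a-b\|_p. \tag{2.4}$$

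We also need a shifted Young inequality (cf. [8]):

$$|Z(a)-Z(b)|\,|a-b'|\le C\big(|V(a)-V(b)|^2+|V(a)-V(b')|^2\big). \tag{2.5}$$

It follows from (2.3). This is immediate if $|a-b'|\le|a-b|$, and otherwise one uses $|a|+|b|\le3(|a|+|b'|)$.

**Lemma 2.1.** *For $u\in W$ and $e=u-\bar u$,*

$$J(u)-J(\bar u)\ge\int\big(s(u)+|\nabla e|^2\big)\,dm+c\big(\|e\|_2^2+\|V(\Delta u)-v\|_2^2+\|e\|_W^p\big).$$

*Proof.* On $\operatorname{supp}m$ we have $-2\nabla\bar u\cdot\nabla e=s(u)+|\nabla e|^2$. By (2.2) the integral therefore equals $J'(\bar u)e$. The remainder $J(u)-J(\bar u)-J'(\bar u)e$ is estimated by (2.3). ∎

## 3. The multiplier and its concentration

### 3.1. Multipliers with interior mass

For feasible $u$ we compare gradients at different points by means of

$$D_u(x,y):=\psi(x)+\psi(y)-2\nabla\bar u(x)\cdot\nabla u(y)=|\nabla\bar u(x)-\nabla u(y)|^2+\bar s(x)+s(u)(y).$$

The first expression is affine in $u$. The second is a sum of nonnegative terms.

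**Lemma 3.1.** *We have $v\in H^1_{\rm loc}(\Omega)$ and $z\in W^{1,p'}_{\rm loc}(\Omega)$. For each compact $K\subset\Omega$ there are $C,h_0>0$ such that*

$$\int_K D_u(x,x+k)\,dm(x)\le C(\varepsilon+|k|^2) \tag{3.1}$$

*whenever $|k|\le h_0$, $0\le\varepsilon\le1$, and $u$ is $\varepsilon$-optimal.*

*Proof.* Let $\zeta=\eta^2$, where $0\le\eta\in C_c^\infty(\Omega)$ and $\eta=1$ on $K$. For small $k$ write $\delta g=g(\cdot+k)-g$ and $\delta^2g=g(\cdot+k)+g(\cdot-k)-2g$. Then $\int g_1\,\delta^2g_2=-\int\delta g_1\,\delta g_2$ if $g_1$ is supported in $\operatorname{supp}\eta$. Norms of differences are taken over a neighborhood of $\operatorname{supp}\eta$. Define

$$A(k)=\int\zeta(x)\big(D_u(x,x+k)+D_u(x,x-k)\big)\,dm(x),\qquad A^*(h)=\sup_{|k|\le h}A(k)<\infty .$$

The bracket equals $2D_u(x,x)+\delta^2\psi-2\nabla\bar u\cdot\nabla\delta^2u$, and $\int D_u(x,x)\,dm\le\varepsilon$ by Lemma 2.1. Moreover $\|\delta^2u\|_p\le C|k|^2$ and

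$$|\delta^2u(x)|\le|k|\int_0^1\Big(D_u(x,x+tk)^{1/2}+D_u(x,x-tk)^{1/2}\Big)dt .$$

Testing (2.2) with $\zeta\delta^2u$ and using $|\nabla\zeta|\le C\eta$, we obtain

$$A(k)\le C(\varepsilon+|k|^2)+C|k|A^*(|k|)^{1/2}+T(u), \tag{3.2}$$

where $T$ is the linear functional

$$T(u)=\int\zeta z\,\delta^2\Delta u\,dx-2\int\delta(z\nabla\zeta)\cdot\delta\nabla u\,dx .$$

*The case $u=\bar u$, $\varepsilon=0$.* Let $g^\sharp=(g+g(\cdot+k))/2$, so that $\delta(g_1g_2)=g_1^\sharp\delta g_2+g_2^\sharp\delta g_1$. Put $I^2=\int\zeta^\sharp|\delta v|^2dx$ and $N=|w|+|w(\cdot+k)|$. By (2.3),

$$\delta z\,\delta w\ge c|\delta v|^2,\qquad |z^\sharp\delta w|\le CN^{p/2}|\delta v|,\qquad|\delta z|\le CN^{(p-2)/2}|\delta v| .$$

In addition, $|\delta\zeta|\le C|k|(\zeta^\sharp)^{1/2}$, $|(\nabla\zeta)^\sharp|\le C(\zeta^\sharp)^{1/2}$, and $\|\delta\nabla\bar u\|_p\le C|k|$. Hölder's inequality gives

$$-\int\delta(\zeta z)\,\delta w\,dx\le-cI^2+C|k|I,\qquad\|\delta(z\nabla\zeta)\|_{p'}\le C(I+|k|).$$

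Hence $T(\bar u)\le C|k|^2-cI^2$. Taking the supremum in (3.2) yields $A^*(h)\le Ch^2$. Since $A(k)\ge0$, (3.2) then yields $I\le C|k|$. As $K$ was arbitrary, $v\in H^1_{\rm loc}$, and $z\in W^{1,p'}_{\rm loc}$ follows from (2.4).

*The general case.* Let $e=u-\bar u$. The second term of $T(e)$ is $O(|k|^2)$ by the first case. The first term equals $\int\delta^2(\zeta z)\Delta e\,dx$, where

$$\delta^2(\zeta z)=z\,\delta^2\zeta+\sum_\pm\zeta(\cdot\pm k)\big(z(\cdot\pm k)-z\big).$$

By (2.5), the regularity of $v$, and Lemma 2.1, it is at most $C(|k|^2+\varepsilon)$. Thus $T(u)=T(\bar u)+T(e)\le C(\varepsilon+|k|^2)$, and (3.2) implies $A^*(h)\le C(\varepsilon+h^2)$. ∎

Fix a radial $\theta\in C_c^\infty(B_1)$ with $\int\theta^2=1$. Put $\varrho_h(x)=h^{-d}\theta(x/h)^2$ and note that $\int|\nabla\varrho_h|^2/\varrho_h\le Ch^{-2}$. We write $m_h,w_h,z_h,f_h$ for the convolutions with $\varrho_h$.

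For a general measure, $m_h$ may be as large as $h^{-d}$. The next result shows that a fixed part of our multiplier is spread out to height $Ch^{-2}$.

**Proposition 3.2.** *If $m(\Omega)>0$, there are a compact $K\subset\Omega$ and $c,\Lambda>0$ such that, for all small $h$,*

$$\int_{K\cap\{m_h\le\Lambda h^{-2}\}}m_h\,dx\ge c .$$

*Proof. Step 1: The flux $\nabla\bar u\,m$ has a source.* Suppose that $\int\nabla\bar u\cdot\nabla F\,dm=0$ for all $F\in C_c^1(\Omega)$. Choosing $F=(\pm\bar u-t)_+^2$ with $t>0$ shows that $m(\{\bar u\ne0\})=0$. Choosing $F=\eta\bar u$ then gives $\int\eta\psi\,dm=0$ for all $\eta\in C_c^\infty(\Omega)$, a contradiction.

So there is $F\in C_c^\infty(\Omega)$ with $\int\nabla\bar u\cdot\nabla F\,dm=1$. Let $K=\operatorname{supp}F$ and $j_h=\varrho_h*(\nabla\bar u\,m)$. For small $h$,

$$\int j_h\cdot\nabla F\,dx\ge\tfrac34,\qquad|j_h|\le Cm_h,\qquad2\operatorname{div}j_h=\Delta z_h+f_h\ \text{ on }K. \tag{3.3}$$

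We will show that the region where $h^2m_h$ is large contributes little to this integral.

*Step 2: Estimates along the flux.* Where $m_h>0$, put $a=j_h/m_h$ and $R_h=\operatorname{div}j_h-a\cdot\nabla m_h$. Put $R_h=0$ elsewhere. We claim that

$$\int_K\big(|R_h|+m_h|w_h|+|j_h\cdot\nabla w_h|\big)\,dx\le C. \tag{3.4}$$

We use (3.1) for $D=D_{\bar u}$ on a compact neighborhood of $K$. First,

$$R_h(x)=\int(\nabla\bar u(\xi)-a(x))\cdot\nabla\varrho_h(x-\xi)\,dm(\xi).$$

The vector $a(x)$ is the mean of $\nabla\bar u$ with respect to $\varrho_h(x-\xi)\,dm(\xi)$. Replacing it by $\nabla\bar u(x)$ can only increase the mean square deviation. By the Cauchy–Schwarz inequality,

$$\int_K|R_h|\,dx\le\frac Ch\Big(\int_K\int D(\xi,x)\varrho_h(x-\xi)\,dm(\xi)\,dx\Big)^{1/2}\le C .$$

Next, for $|x-\xi|\le h$,

$$w_h(x)=\int\nabla\varrho_h(x-y)\cdot(\nabla\bar u(y)-\nabla\bar u(\xi))\,dy,$$

$$\nabla\bar u(\xi)\cdot\nabla w_h(x)=\tfrac12\int\Delta\varrho_h(x-y)\big(\psi(y)-D(\xi,y)\big)\,dy .$$

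Let $Q(\xi)$ be the mean of $h^{-2}D(\xi,\cdot)$ over $B_{2h}(\xi)$. The two expressions are bounded in modulus by $CQ(\xi)^{1/2}$ and $C(1+Q(\xi))$, respectively. Integrating against $\varrho_h(x-\xi)\,dm(\xi)\,dx$ and using (3.1) proves (3.4).

*Step 3: The source is small where $m_h$ is large.* For $L,\lambda\ge1$ let

$$S=\{x\in K:\ h^2m_h(x)\ge\lambda,\ |w_h(x)|\le2L\},\qquad\text{so that}\quad|S|\le Ch^2/\lambda .$$

For $x\in K$ let $V(b)$ be the mean of $v$ over $B_h(x)$, and let $\omega(x)^2$ be the mean of $|v-V(b)|^2$ over this ball. Poincaré's inequality and Lemma 3.1 give $\int_K\omega^2dx\le Ch^2$.

By (2.3), $|w_h(x)-b|\le C\omega^{2/p}$. On $S$ we therefore have $|V(b)|\le C_L(1+\omega)$. Since $z=|v|^{\gamma-1}v$ with $\gamma=2/p'\in(1,2)$,

$$|z-Z(b)|\le C\big(|V(b)|+|v-V(b)|\big)^{\gamma-1}|v-V(b)| .$$

As $\Delta\varrho_h$ has integral zero, it follows that $|\Delta z_h|\le C_Lh^{-2}(\omega+\omega^\gamma)$ on $S$. For $i\in\{1,\gamma\}$, Hölder's inequality gives $h^{-2}\int_S\omega^i\le C\lambda^{i/2-1}$. Also $\int_S|f_h|\le C|S|^{1/2}$. Thus

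$$\int_S|\operatorname{div}j_h|\,dx\le C_L\lambda^{-1/p}. \tag{3.5}$$

*Step 4: Renormalization.* Fix $\chi_0\in C_c^\infty((-2,2);[0,1])$ with $\chi_0=1$ on $[-1,1]$. Choose a smooth $g_0:[0,\infty)\to[0,1]$ with $g_0=0$ on $[0,\lambda]$, $g_0=1$ on $[\Lambda,\infty)$, and $|tg_0'(t)|\le1/L$. This is possible for large $\Lambda=\Lambda(L,\lambda)$.

Put $\chi=\chi_0(w_h/L)$, $g=g_0(h^2m_h)$, and $\tilde g=h^2m_h\,g_0'(h^2m_h)$. Then

$$\operatorname{div}(g\chi j_h)=g\,j_h\cdot\nabla\chi+\chi(g+\tilde g)\operatorname{div}j_h-\chi\tilde gR_h .$$

We test this identity with $F$ and use (3.4), (3.5), and $1-\chi\le|w_h|/L$. This gives

$$\Big|\int g\,j_h\cdot\nabla F\,dx\Big|\le C/L+C_L\lambda^{-1/p},$$

with $C$ independent of $L$ and $\lambda$. Choose first $L$ and then $\lambda$ so that the right hand side is at most $1/4$. By (3.3), $\int(1-g)j_h\cdot\nabla F\,dx\ge1/2$, which implies the assertion. ∎

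In the plane Proposition 3.2 carries no information. There we use the following estimate.

**Proposition 3.3.** *If $\psi$ is constant, then $\sup_{t>0}m(B_t(x))/t<\infty$ for $m$-almost every $x\in\Omega$.*

*Proof.* Let $\tilde f\in H_0^1(\Omega)$ solve $\Delta\tilde f=f$, and put $G=\nabla(z+\tilde f)\in L^{p'}_{\rm loc}$. By (2.2),

$$2\int\nabla\bar u\cdot\nabla\varphi\,dm=\int G\cdot\nabla\varphi\,dy\qquad\forall\varphi\in C_c^1(\Omega).$$

By Besicovitch's differentiation theorem, for $m$-almost every $x\in\Omega$ there are $R$ and $C_x$ with $B_R=B_R(x)\Subset\Omega$, $m(\partial B_R)=0$, and

$$\int_{B_t}|G|^{p'}dy\le C_x\,m(B_t)\qquad(0<t\le R). \tag{3.6}$$

Write $\tau=|y-x|$ and take $\varphi(y)=(\bar u(y)-\bar u(x))\phi(\tau)$, with $\phi\ge0$ nonincreasing and constant near $0$. We have $|\bar u(y)-\bar u(x)|\le\sqrt\psi\,\tau$, and $|\nabla\bar u|^2=\psi$ on $\operatorname{supp}m$. Therefore

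$$\int(\phi+\tau\phi')\,dm\le C\int|G|\,(\phi+\tau|\phi'|)\,dy .$$

Let $\phi$ run through mollifications of $(1/\max\{\tau,t\}-1/R)_+$. If $t<R$ and $m(\partial B_t)=0$, we get

$$\frac{m(B_t)}t-\frac{m(B_R)}R\le C\int_{B_R}\frac{|G|}{\max\{\tau,t\}}\,dy .$$

By left continuity this holds for all $t\le R$.

Let $\Theta(t)=\sup_{t\le\tau\le R}m(B_\tau)/\tau$. For $t\le\tau\le R$, (3.6) gives $\tau^{-1}\int_{B_\tau}|G|\le C_x\Theta(t)^{1/p'}\tau^{(d-1)/p}$. Summing over the radii $2^{-i}R\ge t$, we find

$$\Theta(t)\le m(B_R)/R+C_x\Theta(t)^{1/p'}.$$

Hence $\Theta$ is bounded. ∎

### 3.2. Multipliers supported on the boundary

We use two standard results.

* On a bounded Lipschitz domain, a distribution whose gradient is in $W^{-1,p'}$ belongs to $L^{p'}$ [2, Proposition 2.10].
* If $u\in W$ and $\Delta u\in W^{\alpha,p}(\Omega)$ with $0<\alpha<1$, then $u\in W^{2+\alpha,p}(\Omega)$ [16, section 4.3].

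**Proposition 3.4.** *Let $m(\Omega)=0$. Then $m=\sigma\,dS$ with $\sigma\in L^1(\partial\Omega)$. For some $t_0>0$, the map $t\mapsto D^2\bar u(\cdot-t\nu)$ is continuous from $[0,t_0]$ to $L^p(\partial\Omega)$. This case cannot occur if $\psi$ is constant and $H\ge0$.*

*Proof. Step 1: Tangential derivatives.* Let $\Phi_t$ be the flow of a smooth vector field $X$ on $\overline\Omega$ that is tangent to $\partial\Omega$. Choose $a_t(x)$, smooth in $(t,x)$, with $a_0=1$ and

$$a_t^2=\frac{\psi}{(\psi\circ\Phi_t)\,|D\Phi_t^T(\nu\circ\Phi_t)|^2}\quad\text{on }\partial\Omega .$$

Since $\nabla\bar u$ is normal on $\partial\Omega$, the state $u_t=a_t\,(\bar u\circ\Phi_t)\in W$ satisfies $s(u_t)\ge0$ on $\partial\Omega\supset\operatorname{supp}m$. Lemma 2.1 gives

$$J(u_t)-J(\bar u)\ge c\|V(\Delta u_t)-v\|_2^2 .$$

We can write $\Delta u_t=(L_t\bar u)\circ\Phi_t$, where $L_t$ is a second order operator with coefficients smooth in $(t,x)$ and $L_0=\Delta$. After a change of variables, $\|\Delta u_t\|_p^p$ is seen to be $C^2$ in $t$, because $p>2$. The map $t\mapsto u_t\in L^2$ is $C^2$ as well.

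Thus $J(u_t)$ is a $C^2$ function with a minimum at $0$, and $\|V(\Delta u_t)-v\|_2\le C|t|$. Since also $\|L_t\bar u-w\|_p\le C|t|$, (2.4) yields $\|z\circ\Phi_t-z\|_{p'}\le C|t|$. Hence $X\cdot\nabla z\in L^{p'}(\Omega)$.

*Step 2: The normal derivative.* In local boundary normal coordinates, Step 1 gives $\partial_iz\in L^{p'}$, and so $\partial_i\partial_dz\in W^{-1,p'}$, for $i<d$. The equation $\Delta z=-f$ in $\Omega$ then gives $\partial_d^2z\in W^{-1,p'}$. Consequently $\partial_dz\in L^{p'}$, and $z\in W^{1,p'}(\Omega)$.

Green's formula now reduces (2.2) to $\int_{\partial\Omega}\partial_\nu\varphi\,(z\,dS+2\partial_\nu\bar u\,dm)=0$. As $\partial_\nu\bar u\ne0$ on $\operatorname{supp}m$, we conclude

$$m=\sigma\,dS,\qquad z=-2\sigma\,\partial_\nu\bar u\quad\text{on }\partial\Omega. \tag{3.7}$$

By (2.3), $|w(x)-w(y)|^p\le C|z(x)-z(y)|^{p'}$. Hence $w\in W^{\alpha,p}(\Omega)$ for $1<\alpha p<p'$, and so $D^2\bar u\in W^{\alpha,p}(\Omega)$. Since $\alpha>1/p$, the trace theorem gives the asserted continuity.

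*Step 3: Curvature.* Let $\psi$ be constant and $H\ge0$. The traces on $\partial\Omega$ satisfy $z=Z(w)$ and $w=\partial_{\nu\nu}\bar u+H\partial_\nu\bar u$. The set $\{\sigma>0\}$ has positive surface measure, and $\bar s=0$ almost everywhere on it. As $t\downarrow0$ we obtain, in $L^p(\{\sigma>0\})$,

$$0\le\frac{\bar s(\cdot-t\nu)}t\ \longrightarrow\ 2\,\partial_\nu\bar u\,\partial_{\nu\nu}\bar u=2w\,\partial_\nu\bar u-2H\psi .$$

By (3.7) the limit is negative, a contradiction. ∎

## 4. Lower bounds along the central path

We first show that an almost optimal state stays close to the bound on a large set, however it was computed.

**Theorem 4.1.** *Under Assumptions 1 and 2 there are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-optimal $u$ satisfies*

$$\big|\{x\in\Omega:\ s(u)(x)\le C\varepsilon\}\big|\ge c\,\varepsilon .$$

*If Assumption 3 holds as well, the right hand side can be replaced by $c\sqrt\varepsilon$.*

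*Proof.* Suppose first that $m(\Omega)>0$, and put $h=\sqrt\varepsilon$. Let $n=m_h$ on the set $K\cap\{m_h\le\Lambda h^{-2}\}$ of Proposition 3.2, and $n=0$ elsewhere. Since $s(u)(y)\le D_u(x,y)$, Lemma 3.1 gives

$$\int n\,dx\ge c,\qquad\int s(u)\,n\,dx\le C\varepsilon. \tag{4.1}$$

By Chebyshev's inequality, at least half of the mass of $n$ lies in $\{s(u)\le C'\varepsilon\}$. As $n\le\Lambda/\varepsilon$, this set has volume at least $c\varepsilon$.

Under Assumption 3, Proposition 3.4 shows that $m(\Omega)>0$. By Proposition 3.3 there are $\Lambda$ and a compact $K\subset\Omega$ with $m(K)>0$ such that $m(B_t(x))\le\Lambda t$ for $x\in K$ and $t>0$. Then $n=\varrho_h*(m|_K)$ satisfies (4.1) and $n\le C/h$. This gives the volume $c\sqrt\varepsilon$.

It remains to treat $m(\Omega)=0$. Choose $\sigma_0>0$ such that $\Gamma=\{\sigma\ge\sigma_0\}$ has positive surface measure. With $e=u-\bar u$,

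$$\int_\Gamma\sup_{0\le t\le\varepsilon}s(u)(x-t\nu)\,dS\le\int_\Gamma s(u)\,dS+C\int_0^\varepsilon\!\!\int_{\partial\Omega}\big(1+|D^2\bar u|+|D^2e|\big)(x-t\nu)\,dS\,dt .$$

By Lemma 2.1 and Proposition 3.4, the right hand side is at most $C\varepsilon+C\varepsilon^{1/p'}\|e\|_W\le C\varepsilon$. So $s(u)\le C'\varepsilon$ on a layer of thickness $\varepsilon$ over at least half of $\Gamma$. ∎

The first estimate of the next lemma is a case of [15, Theorem 4.4]. The second is needed in section 5.

**Lemma 4.2.** *For $0<\mu\le1$,*

$$\int_\Omega\frac{\mu^r}{s_\mu^r}\,dx\le C,\qquad E(\mu)\le\int_\Omega\frac{\mu^r}{s_\mu^r}(s_\mu-\bar s)\,dx .$$

*Proof.* Compare $u_\mu$ with $(1-t)u_\mu$ and let $t\downarrow0$. Fatou's lemma gives

$$2\int\mu^rs_\mu^{-r}|\nabla u_\mu|^2dx\le-J'(u_\mu)u_\mu\le\tfrac14\|u_d\|_2^2 .$$

Where $|\nabla u_\mu|^2\le\psi/2$ we have $s_\mu\ge\psi/2$. This proves the first estimate.

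Comparison with $(1-t)u_\mu+t\bar u$, convexity of $J$, and concavity of $s$ give

$$tE(\mu)\le\int\big(l((1-t)s_\mu+t\bar s)-l(s_\mu)\big)\,dx.$$

Divide by $t$ and use monotone convergence. ∎

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, and let $r\ge1$. Then, for all small $\mu$,*

$$E(\mu)\ge c\,\mu^{\kappa(r)},\qquad\kappa(r)=\begin{cases}2r,&1\le r\le3/2,\\ r/(r-1),&r\ge3/2.\end{cases}$$

*If Assumption 3 holds as well, then $E(\mu)\ge c\,\mu^{2r/(2r-1)}$.*

*Proof.* We first show $E(\mu)\ge c\mu^{2r}$. Since $m\ne0$, we have $\bar u\ne0$. By symmetry we may assume $M=\max\bar u>0$. The gradient vanishes at the maximum points, so $\bar s\ge\psi/2$ on $\{\bar u\ge M-t\}$ for a small $t\in(0,M)$.

The function $\varphi=(\bar u-M+t)_+^3\in W$ is supported in this set. Hence $J'(\bar u)\varphi=0$. For small $\mu$, the barrier functional is differentiable at $u_\mu$ in the direction $\varphi$, and

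$$-\mu^{-r}J'(u_\mu)\varphi=2\int s_\mu^{-r}\nabla u_\mu\cdot\nabla\varphi\,dx\ \longrightarrow\ 6\int\bar s^{-r}(\bar u-M+t)_+^2|\nabla\bar u|^2dx>0 .$$

On the other hand, $|(J'(u_\mu)-J'(\bar u))\varphi|\le CE(\mu)^{1/2}$ by (2.4) and Lemma 2.1. This proves $E(\mu)\ge c\mu^{2r}$.

Now apply Theorem 4.1 to $u_\mu$ with $\varepsilon=E(\mu)>0$. Lemma 4.2 gives $\mu^r\varepsilon^{1-r}\le C$. Under Assumption 3 it gives $\mu^r\varepsilon^{1/2-r}\le C$. These are the remaining bounds. ∎

*Remark 4.1.* Assumption 2 cannot be dropped. For $u_d=0$ we have $E\equiv0$.

*Remark 4.2.* The experiment in [15, section 6.1], taken from [7], has $p=d=2$, control bounds, and a discontinuous source term. It is not covered by Assumption 1, but the argument applies directly. Its solution satisfies $\bar u=u_d\in W^{2,\infty}$ and $\bar q=-\mathbf 1_{B_1}$, and $\nabla\bar u=-x/2$ on the active circle $\partial B_1$. With $e=u-\bar u$, the divergence theorem gives

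$$J(u)-J(\bar u)=\int_{\partial B_1}\big(s(u)+|\nabla e|^2\big)\,dS+\tfrac12\|e\|_2^2+\tfrac12\|\Delta e\|_2^2 .$$

The layer argument in the proof of Theorem 4.1 therefore works with $\Gamma=\partial B_1$ and $p=2$. The first estimate of Lemma 4.2 holds because the zero state is admissible. For $r=6$ we get $E(\mu)\ge c\mu^{6/5}$. The observed slope $3/2$ is thus not an asymptotic order of the continuous problem.

## 5. Examples attaining the bounds

**Theorem 5.1.** *Let $\psi$ be a positive constant and $p>d\ge2$. In each of the following cases there is $u_d\in L^\infty(\Omega)$, independent of $r$, such that Assumption 2 and the stated estimates hold as $\mu\to0$.*

(a) *If $\Omega=\{1<|x|<2\}$, then $E(\mu)\asymp\mu^{\kappa(r)}$ for all $r\ge1$ with $r\ne3/2$. For $r=3/2$ we have $c\mu^3\le E(\mu)\le C\mu^3|\ln\mu|^2$.*

(b) *If $\Omega$ is a smooth bounded domain with $H<0$ at some point, and $p\ge3$, then $E(\mu)\asymp\mu^{r/(r-1)}$ for all $r>2$.*

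(c) *If $\Omega$ is a smooth bounded convex domain in $\mathbb R^2$, then $E(\mu)\asymp\mu^{2r/(2r-1)}$ for all $r>3/2$.*

*Proof.* By Theorem 4.3 only the upper bounds are needed. We construct $\bar u$ and $m\neq0$ and then read off $u_d$ from (2.2). Multiplying $\bar u$ by $\lambda>0$ multiplies $\psi,z,m$ by $\lambda^2,\lambda^{p-1},\lambda^{p-2}$, so we may take $\psi=1$.

Suppose that $\bar u$ is feasible, $z\in H^2(\Omega)$, and (3.7) holds with a density $\sigma\ge0$ supported in $\{\bar s=0\}$. Then Green's formula gives (2.2) for $u_d=\bar u+\Delta z$. We use this in (a) and (b).

For $r>1$ the barrier is nonnegative, and comparison of $u_\mu$ with $(1-t)\bar u$ gives

$$E(\mu)\le Ct+C\mu^r\int_\Omega(\bar s+t)^{1-r}dx\qquad(0<t\le1/2). \tag{5.1}$$

We use this in (b) and (c).

*Part (a), construction.* For $z\in C[1,2]$ put

$$P_z(\tau)=\tau^{1-d}\Big(1+\int_1^\tau t^{d-1}Z^{-1}(z(t))\,dt\Big).$$

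We need a smooth $z$ with

$$z(1)>0,\qquad P_z'(1)<0,\qquad|P_z|<1\ \text{ on }(1,2], \tag{5.2}$$

and with $z(2)=0$ and $\int_1^2P_z=0$.

Choose a smooth $P$ with $P(1)=1$, $P'(1)=-1/2$, $|P|<1$ on $(1,2]$, $\int_1^2P=0$, and $P=0$ near $2$. The continuous function $z_0=Z(P'+(d-1)P/\tau)$ has $P_{z_0}=P$ and meets all requirements except smoothness.

The conditions (5.2) together define an open subset of $C[1,2]$. Further, $\int_1^2P_{z+\lambda(2-\tau)}$ is continuous in $(z,\lambda)$ and strictly increasing in $\lambda$. We may therefore approximate $z_0$ uniformly by a smooth function vanishing at $2$, and restore the integral condition by a small $\lambda$.

Set $\bar u(x)=\int_1^{|x|}P_z$. Then $\bar u\in C^2(\overline\Omega)\cap W$, $Z(\Delta\bar u)=z(|x|)$, and $\bar s\ge c(|x|-1)$. Relation (3.7) holds with $\sigma=z(1)/2$ on the inner sphere and $\sigma=0$ on the outer one.

*Part (a), error estimate.* Let $\varepsilon=E(\mu)$ and $t=|x|-1$. By uniqueness, $e=u_\mu-\bar u$ is radial. Choose $t_1>0$ with $w\ge c$ for $t\le t_1$.

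On the inner sphere $s_\mu+|\nabla e|^2=-2e'(1)$. Lemma 2.1 and (2.3) thus give $|e'(1)|\le C\varepsilon$ and $\int_{\{t\le t_1\}}|\Delta e|^2\le C\varepsilon$. Integrating $(\tau^{d-1}e')'=\tau^{d-1}\Delta e$, we obtain

$$s_\mu-\bar s\le-2\nabla\bar u\cdot\nabla e\le C\sqrt{\varepsilon(t+\varepsilon)}\qquad(t\le t_1). \tag{5.3}$$

We split the integral bounding $E(\mu)$ in Lemma 4.2 by a smooth radial cutoff $0\le\xi\le1$, with $\xi=0$ near $t=0$ and $\xi=1$ for $t\ge t_1$. Since $(s_\mu-\bar s)s_\mu^{-r}\le(s_\mu-\bar s)\bar s^{-r}$, the part with $\xi$ is at most

$$-2\mu^r\int\xi\bar s^{-r}\nabla\bar u\cdot\nabla e\,dx=2\mu^r\int e\,\operatorname{div}(\xi\bar s^{-r}\nabla\bar u)\,dx\le C\mu^r\sqrt\varepsilon .$$

In the part with $1-\xi$, the set $\{s_\mu-\bar s\le c_0\varepsilon\}$ contributes at most $\varepsilon/2$ for a small fixed $c_0$, by the first estimate of Lemma 4.2. On its complement $s_\mu\ge c(t+\varepsilon)$, and we use (5.3). Altogether,

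$$\sqrt\varepsilon\le C\mu^r\Big(1+\int_0^{t_1}(t+\varepsilon)^{1/2-r}dt\Big).$$

The bracket is $O(1)$ for $r<3/2$ and $O(\varepsilon^{3/2-r})$ for $r>3/2$. For $r=3/2$ it is $O(|\ln\varepsilon|)$, which is $O(|\ln\mu|)$ by Theorem 4.3. This proves (a).

*Part (b).* Choose smooth functions $a,g$ on $\partial\Omega$, compactly supported in $\{H<0\}$, with $0\le a\le1$, $0\le g\le|H|/2$, $g\not\equiv0$, and $a=1$ on $\operatorname{supp}g$. Then $b=-H-g\ge c$ on $\operatorname{supp}a$. Let $\chi\in C_c^\infty([0,1))$ be nonincreasing and equal to $1$ near $0$, with $|\tau\chi'(\tau)|\le1/2$. For small $t_1$ define

$$\bar u(x-t\nu)=a(x)\,\chi(t/t_1)\big(t-\tfrac12b(x)t^2\big),\qquad x\in\partial\Omega,\ \ 0\le t\le t_1,$$

and extend by zero.

In the collar, $-1/2\le\partial_t\bar u\le1-ct$, and the tangential gradient is at most $Ct$. The constants do not depend on $t_1$. For small $t_1$ it follows that $\bar s\ge c\operatorname{dist}(\cdot,\partial\Omega)$.

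On $\partial\Omega$ we have $\partial_\nu\bar u=-a$ and $\Delta\bar u=-ab-Ha=g$. So (3.7) holds with $\sigma=g^{p-1}/2$. Moreover $z\in W^{2,\infty}(\Omega)$, because $p\ge3$. For $r>2$, (5.1) gives $E(\mu)\le Ct+C\mu^rt^{2-r}$. Choose $t=\mu^{r/(r-1)}$.

*Part (c).* We place the multiplier on a segment parallel to the gradient. Assume that $[-R,R]^2\subset\Omega$ with $0<R<1$. Choose $\chi,U\in C_c^\infty(-R,R)$ and $a>0$ such that

* $\chi(0)=1$ and $0\le\chi(t)\le1-t^2$ for $|t|<R$;
* $U'=1$ and $U<0$ on $[-a,a]$, and $|U'|<1$ elsewhere.

Replacing $U$ by $\lambda U(\cdot/\lambda)$ and $a$ by $\lambda a$, we can make $\|U\|_\infty$ arbitrarily small. Put $\Sigma=[-a,a]\times\{0\}$ and $b=\chi''(0)U$, which is positive on $[-a,a]$. For $0\le M\in C_c^\infty(-a,a)$, $M\not\equiv0$, define

$$u_0(x)=\big(U(x_1)+A(x_1)|x_2|^3\big)\chi(x_2),\qquad A=\frac{M'}{6(p-1)b^{p-2}} .$$

Since $|\chi'(t)|\le C|t|$, we have on the square

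$$|\nabla u_0|^2\le1-x_2^2+C\big(\|U\|_\infty^2+\|A\|_{C^1}\big)x_2^2 .$$

Also $s(u_0)=1-U'^2$ on the axis. For small $U$ and $M$, therefore, $s(u_0)\ge cx_2^2$, and $s(u_0)$ vanishes exactly on $\Sigma$.

The function $w_0=\Delta u_0$ is continuous, and it is smooth up to the axis from either side. On $\Sigma$ it equals $b$, and $\partial_2w_0$ jumps by $12A$ across $\Sigma$. Hence $\partial_2Z(w_0)$ jumps by $2M'$.

We still have to remove the singularities of $Z(w_0)$ at the zeros of $w_0$. Take an open set $O$ with $\Sigma\subset O\Subset\{w_0>0\}$, and $\xi\in C_c^\infty(O)$ with $\xi=1$ near $\Sigma$. Approximate $Z(w_0)$ uniformly by a function $z_1$ that equals $Z(w_0)$ on $O$, is smooth off $\Sigma$, and has compact support in $\Omega$. Let $g\in W$ solve $\Delta g=Z^{-1}(z_1)-w_0$, and set

$$\bar u=u_0+(1-\xi)g .$$

The function $g$ is small in $C^1(\overline\Omega)$. It is harmonic in $O$, hence also small in $C^2(\operatorname{supp}\xi)$. For a good enough approximation we get $\bar s\ge cx_2^2$ on $\Omega$ and $\Delta\bar u=w_0-\Delta(\xi g)>0$ on $O$. Outside $\operatorname{supp}\xi$ we have $z=z_1$.

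Thus $z$ is smooth off $\Sigma$, vanishes near $\partial\Omega$, and equals $Z(w_0)$ near $\Sigma$. It follows that

$$\Delta z=f_0+2M'\,\mathcal H^1|_\Sigma\qquad\text{with }f_0\in L^\infty(\Omega).$$

Since $\nabla\bar u=(1,0)$ on $\Sigma$, (2.2) holds with $m=M\,\mathcal H^1|_\Sigma$ and $u_d=\bar u+f_0$. For $r>3/2$, (5.1) gives $E(\mu)\le Ct+C\mu^rt^{3/2-r}$. Choose $t=\mu^{2r/(2r-1)}$. ∎

A smooth bounded planar domain that is not convex has a boundary point of negative curvature. Theorems 4.3 and 5.1 therefore determine the best order on every smooth planar domain.

**Corollary 5.2.** *Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain, let $\psi$ be a positive constant, and let $p\ge3$ and $r>2$. Consider the largest $\kappa$ such that $E(\mu)=O(\mu^\kappa)$ for some $u_d\in L^2(\Omega)$ with a binding bound. It equals $2r/(2r-1)$ if $\Omega$ is convex, and $r/(r-1)$ otherwise.*

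*Remark 5.1.* For a constant bound we have not determined the best order on convex domains with $d\ge3$, or on convex planar domains with $r\le3/2$. The exact logarithmic factor in Theorem 5.1(a) and the best order for the control error also remain open.
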